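# Global Estimation of Bayesian Mixture Effect Templates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture of deformable templates of Allassonnière, Amit and Trouvé describes a population of images by several templates, each with its own covariance matrix for the hidden deformations. The stochastic EM algorithms which fit this model, starting with that of Allassonnière and Kuhn, have only local guarantees. We prove that it can be learnt globally in polynomial time. We take Gaussian kernels on regular grids with $N$ deformation landmarks, and a pixel mesh below a threshold independent of $N$ and of the noise. Under boundedness and non-degeneracy conditions, $n=O(\varepsilon^{-2}\log N)$ images and $O(nN^2)$ operations give every weight, template coefficient, covariance entry and noise variance within $\varepsilon$. This sample size is optimal in $N$ and $\varepsilon$. The algorithm needs no initial guess, and it neither registers nor labels any image. With polynomially many images it approximates the global MAP estimator. The constants come from a compactness argument and are not explicit.

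**Keywords.** Deformable templates, mixture models, MAP estimation, method of moments, polynomial-time learning.

**AMS.** 62H30, 62F12, 62H35, 62M40, 68Q32.

## 1. Introduction

A statistical atlas summarises a population of images by a few reference images and by the law of the deformations which carry them to the individuals [10]. Building one looks circular. To compute a template we should know which images belong to it and how they are deformed, and to know this we need the templates and the deformation laws. Alternating between registration and averaging is in general inconsistent under noise [7, 9], and discrete elastic matching is itself NP-complete [14].

Allassonnière, Amit and Trouvé [1] treat the deformations and the labels as hidden variables and define the atlas as a Maximum A Posteriori (MAP) estimator. A stochastic approximation EM algorithm for one component is analysed in [4]. For mixtures, Allassonnière and Kuhn [2] observe that the natural Gibbs sampler is trapped: once a deformation has been fitted to a component, the label hardly ever changes. They run one auxiliary Markov chain per component instead. For fixed noise variances, and under an assumption on the critical set, they prove convergence to the critical points of the posterior.

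Faster samplers, online versions and mini-batch versions have followed [3, 13, 15, 17]. To our knowledge, all the guarantees in this line of work concern stationary points or local maxima. They do not tell whether any efficient algorithm finds the atlas which generated the data.

Our goal is to show that one does. We keep the model of [2] and the Gaussian kernels of its experiments, and we let the size of the images grow. We obtain three results.

- All the parameters are recovered from a logarithmic number of images, for the order of cost of an empirical covariance matrix (Theorem 1). The noise level is arbitrary. The deformations may fold and may be correlated across the whole image. Two components may share their template and differ by one covariance entry.
- The parameters are a Lipschitz function of the law of the images, with a constant which does not depend on the image size (Theorem 2).
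- The global MAP estimator, which is the target of [2], can be approximated in polynomial time on data drawn from the model (Corollary 1).

The algorithm uses products of a bounded number of pixel values. Their expectations are explicit, so nothing is simulated and no trapping state arises.

The method of moments is well developed for rigid alignment and weak-signal models [5, 19] and for Gaussian mixtures [6, 18]. From Belkin and Sinha [6] we borrow the idea of matching low-dimensional fits through a few coordinates which separate the components. Their algebraic analysis of the fits does not apply here. Our moments are not polynomial in the parameters, and the law of a single pixel already depends on all of them.

We use instead Beurling's principle that a uniform inequality follows from uniqueness for all weak limits of translates. Gröchenig, Romero and Stöckler [12] developed it for linear sampling in shift-invariant spaces. Most of our work is to prove the nonlinear uniqueness statements which it requires. They rest on the quasi-periodicity of Gaussian sums in imaginary directions, also used in phase retrieval [11], and on the growth of composite entire functions, also used for time-warped signals [20].

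Section 2 describes the model and Section 3 the algorithm. The theorems are stated in Section 4 and proved in Section 5. Section 6 discusses their limits.

## 2. The observation model

### 2.1. Templates and deformations

Fix $d\ge1$, widths $s_p,s_g>0$ and a spacing $a>0$. For $w,w'\in\mathbb C^d$ we write $w\cdot w'=\sum_jw_jw'_j$, without conjugation, and
$$K_p(w)=e^{-w\cdot w/(2s_p^2)},\qquad K_g(w)=e^{-w\cdot w/(2s_g^2)}.$$
The domain is $D=[0,\ell]^d$ with $\ell\ge1$. The photometric landmarks, the geometric landmarks and the pixels are
$$P=a\mathbb Z^d\cap D,\qquad G=\mathbb Z^d\cap D,\qquad \Lambda=h\mathbb Z^d\cap D.$$
The size of the problem is $N=|G|$. For $\alpha\in\mathbb R^P$ and $\beta\in(\mathbb R^d)^G$, the template and the displacement field are
$$I_\alpha=\sum_{p\in P}\alpha^pK_p(\cdot-p),\qquad z_\beta=\sum_{g\in G}\beta^gK_g(\cdot-g).$$

### 2.2. The mixture

As in [2], the number $\tau_m$ of components is given. We observe $n$ independent copies of the image $y$ generated by
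$$\mathbb P(\tau=t)=\rho_t,\qquad \beta\mid\tau\sim\mathcal N(0,\Gamma_\tau),\qquad y(u)=I_{\alpha_\tau}(u-z_\beta(u))+\sigma_\tau\epsilon(u),\quad u\in\Lambda,$$
where $\epsilon$ is an independent standard Gaussian white noise.

We write $\theta_t=(\alpha_t,\Gamma_t)$, $\eta=(\rho_t,\theta_t)_t$ and $\bar\eta=(\eta,(\sigma_t^2)_t)$. The norm $\|\cdot\|$ of an array is the largest absolute value of its entries. The distance $\operatorname{dist}(\bar\eta,\bar\eta')$ is the minimum of $\|\bar\eta-\bar\eta'\|$ over the relabellings of the components.

Given an arbitrary $B\ge2$, we consider the following conditions.

- **(A1)** For each $t$, we have $\rho_t\ge1/B$, $\|\theta_t\|\le B$ and $\Gamma_t\succeq\mathrm{Id}/B$.
- **(A2)** For each $t$ and each $g\in G$, some $p\in P$ with $|p-g|\le B$ satisfies $|\alpha_t^p|\ge1/B$.
- **(A3)** For $t\ne t'$, we have $\|\theta_t-\theta_{t'}\|\ge1/B$.

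The noise levels $\sigma_t$ are bounded by a known $\bar\sigma\ge1$. Unless otherwise stated, *constants depend only on $(d,s_p,s_g,a,B)$*. Note that $\tau_m\le B$.

### 2.3. The Bayesian estimator

Let $\Theta$ be the compact set of parameters satisfying (A1)–(A3) and $1/B\le\sigma_t\le B$. We take a continuous positive prior density on $\Theta$ and denote by $\Omega$ the oscillation of its logarithm. For the conjugate priors of [1, 2], $\Omega$ is polynomial in $N$ when the coefficients of their log-densities are. A MAP estimator is a global maximiser of the posterior density on $\Theta$.

## 3. Parameter estimation using local moments

### 3.1. The moments

Let $S=(x_1,\dots,x_k)$ be a tuple of points, also viewed as a vector $\mathbf x\in\mathbb R^{kd}$. The covariance matrix $\Sigma_\Gamma(S)$ of $(z_\beta(x_i))_i$ has the $d\times d$ blocks
$$\sum_{g,g'}K_g(x_i-g)K_g(x_j-g')\,\Gamma^{gg'}.$$
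By Gaussian integration, the expectation of $\prod_iI_\alpha(x_i-z_\beta(x_i))$ is
$$m_\theta(S)=\sum_{\mathbf p\in P^k}\frac{\alpha^{p_1}\cdots\alpha^{p_k}}{\sqrt{\det(\mathrm{Id}+\Sigma_\Gamma(S)/s_p^2)}}\exp\Big(-\tfrac12(\mathbf x-\mathbf p)^{\!\top}\big(s_p^2\mathrm{Id}+\Sigma_\Gamma(S)\big)^{-1}(\mathbf x-\mathbf p)\Big).\tag{1}$$
We set $m_\theta(\emptyset)=1$ and $M_\eta(S)=\sum_t\rho_tm_{\theta_t}(S)$.

We use this formula for arbitrary real weights, and for all symmetric $\Gamma_t$ such that $s_p^2\mathrm{Id}+\Sigma_{\Gamma_t}(S)\succ0$. The gradient in $\eta$ is the row vector $DM_\eta(S)$.

If $S$ is a set of distinct pixels, the noise disappears from the expectation of their product. Choosing by a fixed rule a pixel $u_S\notin S$, we have
$$\mathbb E\prod_{u\in S}y(u)=M_\eta(S),\qquad \mathbb E\Big[y(u_S)^2\prod_{u\in S}y(u)\Big]=M_\eta(u_S,u_S,S)+\sum_t\rho_t\sigma_t^2m_{\theta_t}(S).\tag{2}$$
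We estimate these two expectations by medians of block means, denoted by $\hat M(S)$ and $\hat M'(S)$. They are computed only when needed.

### 3.2. Local fits and anchors

A *coordinate* is a position in the array $(\alpha,\Gamma)$, symmetric entries being identified. Its *sites* are $p$ for $\alpha^p$, and $g,g'$ for an entry of $\Gamma^{gg'}$. For a list $\mathcal C$ of coordinates, $\theta^{\mathcal C}$ is the corresponding subvector, and
$$\mu_\eta^{\mathcal C}=\sum_t\rho_t\,\delta_{\theta_t^{\mathcal C}}.$$
Let $\mathcal S_k(\mathcal C)$ be the family of sets of at most $k$ pixels, each within distance $k$ of a site of $\mathcal C$. It contains the empty set.

The algorithm involves constants $T,k_1,k_2,R_*,\Delta,h_0$, fixed in Section 5.6. A *candidate* for $\mathcal C$ is a parameter $\eta'$ with the following properties:

- it satisfies (A1)–(A2) with $2B$ in place of $B$, and its entries are multiples of $\Delta$;
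- at each coordinate having a site farther than $R_*$ from all the sites of $\mathcal C$, every $\theta'_t$ agrees with $(\mathbf 1,\mathrm{Id})$.

A list of bounded length has a bounded number of candidates. The *local fit* is a candidate $\eta'$ which minimises
$$\max_{S\in\mathcal S_{k_2}(\mathcal C)}|M_{\eta'}(S)-\hat M(S)|$$
up to $1/(4k_2)$. We write $\hat\mu^{\mathcal C}=\mu_{\eta'}^{\mathcal C}$.

Two local fits need not number their components in the same way, and a local fit cannot distinguish components which agree on $\mathcal C$. We therefore look for a short list $\mathcal A$ of *anchors* on which all the components differ, and we include it in every fit. It is found by greedily increasing
$$\Xi(\mu)=\iint\min(\|v-v'\|,1/B)\,\mu(dv)\,\mu(dv').$$

### 3.3. The complete procedure

The local fits give a constant accuracy in every entry. A Newton-type iteration with a fixed sparse matrix then reaches the statistical error.

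> **Algorithm 1** (with tolerance $\gamma$)
>
> **0. Thinning.** Keep only the pixels of the subgrid of mesh $h\lfloor h_0/h\rfloor\in[h_0/2,h_0]$.
>
> **1. Anchors.** Start from $\mathcal A=\emptyset$. Repeat $T$ times: append to $\mathcal A$ a coordinate $c$ maximising $\Xi(\hat\mu^{(\mathcal A,c)})$.
>
> **2. Assembly.** Number the atoms of $\hat\mu^{\mathcal A}$ and take their masses as weights. For each coordinate $c$, match the atoms of $\hat\mu^{(\mathcal A,c)}$ to the nearest atoms of $\hat\mu^{\mathcal A}$ on the coordinates $\mathcal A$, and read their values at $c$. This gives an array $\eta_0$.
>
> **3. Approximate inverse.** For each entry $j$ of $\eta$, let $\mathcal C_j=\mathcal A$ if $j$ is a weight, and $\mathcal C_j=(\mathcal A,c)$ if $j$ is the coordinate $c$ of some component. Among the rows $\mathsf L_j$ indexed by $\mathcal S_{k_1}(\mathcal C_j)$ with $\|\mathsf L_j\|_1\le k_1$, minimise $\|e_j^\top-\mathsf L_jDM_{\eta_0}\|_1$ up to $1/8$.
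>
> **4. Refinement.** Iterate $\eta_{i+1}=\eta_i+\mathsf L(\hat M-M_{\eta_i})$ for $\lceil\log_2(1/\gamma)\rceil$ steps, evaluating the moments within $\gamma$. Call the result $\hat\eta$.
>
> **5. Noise.** Set $\hat\sigma_t^2=v_t/\hat\rho_t$, where $v\in[0,\bar\sigma^2]^{\tau_m}$ minimises, up to $\gamma$,
> $$\max_{S\in\mathcal S_{k_1}(\mathcal A)}\Big|\hat M'(S)-M_{\hat\eta}(u_S,u_S,S)-\sum_tv_tm_{\hat\theta_t}(S)\Big|.$$

If a step is undefined, the algorithm stops with an arbitrary output. Arithmetic operations, comparisons, square roots and exponentials have unit cost.

## 4. Global convergence theorem for the multicomponent procedure

**Theorem 1.** *There exist constants $h_0,C>0$, and a choice of the constants of Algorithm 1, with the following property. Let $\ell\ge1$, $h\le h_0$, $\bar\sigma\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Assume that the true parameter $\bar\eta$ satisfies (A1)–(A3) and that*
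$$n\ge C\,\bar\sigma^{C}\,\varepsilon^{-2}\log(N/\delta).$$
*Then Algorithm 1, with a tolerance proportional to $\varepsilon/\bar\sigma^2$, uses at most $CnN^2$ operations. With probability at least $1-\delta$, its output is within distance $\varepsilon$ of $\bar\eta$.*

**Theorem 2.** *Let $h\le h_0$, and let $\bar\eta,\bar\eta'$ satisfy (A1)–(A3) with noise levels at most $\bar\sigma$. Let $H$ be the Hellinger distance between the corresponding laws of one image. Then*
$$\operatorname{dist}(\bar\eta,\bar\eta')\le C\bar\sigma^CH.$$

Condition (A1) bounds the local displacement by an arbitrary constant and imposes no decay of correlations. Condition (A2) excludes arbitrarily large blank regions, where the deformation cannot be seen. It holds for instance when all the coefficients lie in $[1/B,B]$. No genericity is required, so periodic and symmetric templates are allowed.

Condition (A3) asks for a difference in only one entry out of about $N^2$. The components may then overlap so much that even the Bayes classifier mislabels a constant fraction of the images.

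*Sketch of the proofs.* The details are in Section 5. We need local moments to determine the local parameters, both globally and to first order, uniformly in $N$. If this failed, suitable translates would converge to a model observed on a continuum for which uniqueness fails. In that model, the growth of one noiseless image at certain complex points reveals its deformation, whatever the template. This gives global uniqueness.

First-order uniqueness is harder. The information is given at real points, and the complex values of the image need not be integrable. We overcome this with a cutoff which depends only on the image and yet controls the deformation.

**Remark 1.** The sample size is optimal in $N$ and $\varepsilon$. Let $B\ge a\sqrt d$ and $\varepsilon\le1/3$. Take one component with $\alpha=\mathbf 1$ and $\Gamma=\mathrm{Id}+3\varepsilon e_je_j^\top$, $1\le j\le dN$. These parameters are $3\varepsilon$ apart. Even when $\beta$ is observed, each has Kullback–Leibler divergence at most $9\varepsilon^2/4$ from the model with $\Gamma=\mathrm{Id}$. By Fano's inequality, success with probability $2/3$ requires
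$$\tfrac94n\varepsilon^2+\log2\ge\tfrac23\log(dN).$$

**Corollary 1.** *Let $h\le h_0$ and let the true parameter belong to $\Theta$.*

*(i) Let $\varepsilon'\in(0,1)$ and apply Theorem 1 with $\varepsilon=\varepsilon'/(C(N^2+|\Lambda|))$. With probability at least $1-\delta$, the output with normalised weights is a valid model, and its law of $(\tau,\beta,y)$ is within $\varepsilon'$ of the true one in total variation, up to relabelling.*

*(ii) If $n\ge C\varepsilon^{-2}\big(N^2\log(n|\Lambda|)+\Omega+\log(1/\delta)\big)$, then with probability at least $1-2\delta$ the output is within distance $2\varepsilon$ of every MAP estimator.*

*Proof.* Let $\bar\eta\in\Theta$ and $\kappa\le1/(CN)$. Define $\bar\eta^+$ by adding $dN\kappa\,\mathrm{Id}$ to each $\Gamma_t$ and $2\kappa$ to each $\sigma_t^2$. If $\|\bar\eta'-\bar\eta\|\le\kappa$, then
$$\mathrm{Id}/(2B)\preceq\Gamma'_t\preceq\Gamma_t^+\preceq\Gamma'_t+2dN\kappa\,\mathrm{Id},\qquad \kappa\le(\sigma_t^+)^2-(\sigma'_t)^2\le3\kappa,$$
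and the templates differ uniformly by at most $C\kappa$.

The ratio of the densities of $\beta$ is therefore at most $e^{CN^2\kappa}$. For $v<v^+$, the ratio of the density of $\mathcal N(b,v)$ to that of $\mathcal N(b^+,v^+)$ is at most $\sqrt{v^+/v}\,e^{(b-b^+)^2/(2(v^+-v))}$. Each pixel thus contributes a factor at most $e^{C\kappa}$, and so do the weights. The complete densities, and hence the densities of $y$, satisfy
$$q_{\bar\eta'}\le e^{C\kappa(N^2+|\Lambda|)}\,q_{\bar\eta^+}.\tag{3}$$
Applying (3) to the output and to the true parameter proves (i).

For (ii), let $q_*$ be the true density of $y$. A net of $\Theta$ and (3) provide at most $\exp(CN^2\log(n|\Lambda|))$ densities $q_j$ such that each density of the model is bounded by some $e^{1/n}q_j$. It is then within Hellinger distance $n^{-1/2}$ of this $q_j$.

For the density $q_j$ attached to a MAP estimator, $\prod_i(q_j/q_*)(y_i)\ge e^{-1-\Omega}$. For fixed $j$, Markov's inequality applied to the square root bounds the probability of this event by
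$$\exp\big(\tfrac12(1+\Omega)-\tfrac n2H^2(q_j,q_*)\big).$$
A union bound and Theorem 2 show that every MAP estimator is within $\varepsilon$ of the truth with probability at least $1-\delta$. Theorem 1 concludes. ∎

## 5. Proof of Theorems 1 and 2

The letters $C,c$ denote positive constants which may change from line to line. The sample does not appear before Section 5.6, and until then $n$ is a running index.

### 5.1. Regularity of the moments and limit models

**Lemma 1.** *For each $k$ there exist $r_k,C_k>0$ with the following properties. Let $\mathcal U_k$ be the convex set of arrays with $\|\eta\|\le4B$ whose matrices $\Gamma_t$ are within $r_k$ of positive semidefinite matrices. For $\eta,\eta'\in\mathcal U_k$ and any tuple $S$ of at most $k$ points,*
$$\|DM_\eta(S)\|_1\le C_k,\qquad\|DM_\eta(S)-DM_{\eta'}(S)\|_1\le C_k\|\eta-\eta'\|.$$
*The coordinates having a site farther than $R$ from $S$ contribute at most $C_ke^{-R^2/C_k}$ to $\|DM_\eta(S)\|_1$. Dropping the landmarks farther than $R$ from $S$ changes $M_\eta(S)$, and $DM_\eta(S)$ in $\ell^1$ norm, by at most the same amount.*

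*Proof.* Each entry of $\Sigma_\Gamma(S)$ is linear in $\Gamma$. Its coefficients $K_g(x_i-g)K_g(x_j-g')$ have a bounded sum and Gaussian tails. For $r_k$ small, the spectrum of $s_p^2\mathrm{Id}+\Sigma_\Gamma(S)$ therefore lies in $[s_p^2/2,C_k]$. This remains true after dropping landmarks.

The coefficient of $\alpha^{p_1}\cdots\alpha^{p_k}$ in (1), and its first two derivatives with respect to $\Sigma_\Gamma(S)$, are then bounded by $C_ke^{-|\mathbf x-\mathbf p|^2/C_k}$. The claims follow by the chain rule and summation. ∎

**Definition 1.** A *limit model* has finitely many *sheets*. Sheet $i$ carries a possibly unbounded box $D^i\subset\mathbb R^d$ with non-empty interior, a non-empty set $G^i\subset\mathbb Z^d$, and a subset $P^i$ of a translate of $a\mathbb Z^d$. Each component $t$ consists of:

- a weight $\rho_t>0$, the weights summing to one;
- a bounded array $\alpha_t$ on the disjoint union of the $P^i$, which is non-zero on each sheet;
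- a symmetric matrix $\Gamma_t$ with bounded entries, indexed by the disjoint union of the $G^i\times\{1,\dots,d\}$, whose finite principal submatrices dominate $\mathrm{Id}/(2B)$.

Let $\mathbb E_t$ be the expectation under $\beta\sim\mathcal N(0,\Gamma_t)$. Almost surely $\beta$ grows at most polynomially, and we consider only such $\beta$. On sheet $i$, the template $I_t^i$ and the displacement $z^i$ are entire functions on $\mathbb C^d$. So are
$$X^i=\mathrm{id}-z^i,\qquad Y^i=I_t^i\circ X^i.$$
The moments $M_\eta(S)$ of $Y$ are defined for finite tuples of points of the boxes $D^i$, repetitions being allowed. They are given by (1), each point using the landmarks of its own sheet.

A *direction* is a bounded array $\dot\eta=(\dot\rho_t,\dot\alpha_t,\dot\Gamma_t)_t$ with $\dot\Gamma_t$ symmetric. We often omit the sheet index.

**Lemma 2.** *Consider a sequence of domains with meshes $h_n\le1/n$, and non-empty lists $\mathcal C_n$ of bounded length. Let $\eta_n,\eta'_n$ satisfy (A1)–(A2) with $2B$ in place of $B$, and let $\|\dot\eta_n\|\le1$. Along a subsequence, there exist limit models $\eta,\eta'$ on the same sheets, a direction $\dot\eta$ and a list $\mathcal C$ such that:*

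*(i) in each of the three arrays, the weights and the entries listed in $\mathcal C_n$ converge to the weights and the entries listed in $\mathcal C$;*

*(ii) for each tuple $S$ there are $S_n\in\mathcal S_n(\mathcal C_n)$ with*
$$M_{\eta_n}(S_n)\to M_\eta(S),\qquad M_{\eta'_n}(S_n)\to M_{\eta'}(S),\qquad DM_{\eta_n}(S_n)\dot\eta_n\to DM_\eta(S)\dot\eta.$$

*Proof.* We may assume that the number of components and the length of the list are fixed, and that the distances between the sites of $\mathcal C_n$ converge in $[0,\infty]$. Sites which stay at bounded distance from one another form a cluster.

For cluster $i$, move the origin to a geometric landmark at bounded distance from it. By diagonal extraction, the translated domains converge to a box $D^i$, the translated sets of landmarks converge locally, and all the entries of the arrays converge. This includes the covariance entries between different clusters. Condition (A2) makes the limit templates non-zero on each sheet, and (i) holds.

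Since $h_n\to0$, every tuple $S$ is a limit of translated tuples $S_n$ of distinct pixels. They belong to $\mathcal S_n(\mathcal C_n)$ for large $n$. Dominated convergence in (1), with the bounds from the proof of Lemma 1, gives (ii). ∎

In Sections 5.2–5.4 we work with limit models, and constants may depend on them.

### 5.2. Reading the deformation in the complex domain

For a template $I$ with bounded coefficients and for $x,v\in\mathbb R^d$,
$$I(x+\mathrm iv)=e^{|v|^2/(2s_p^2)}Z_I(x,v),\qquad Z_I(x,v)=\sum_p\alpha^pK_p(x-p)\,e^{-\mathrm i(x-p)\cdot v/s_p^2}.\tag{4}$$
The function $Z_I$ and its derivatives are bounded. Up to a factor of modulus one, $Z_I(x,\cdot)$ is a Fourier series with period $2\pi s_p^2/a$ in each variable. In particular, it vanishes identically only if $\alpha=0$. The same argument applies to sums of translates of $K_g$.

For $\nu\in\mathbb Z^d$, set $\omega_\nu=2\pi s_g^2\nu$ and $\lambda_\nu=e^{2\pi^2s_g^2|\nu|^2}$. Since the geometric landmarks have integer coordinates,
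$$z(x+\mathrm i\omega_\nu)=\lambda_\nu\,e^{-2\pi\mathrm i\,x\cdot\nu}\,z(x).\tag{5}$$

Call $x\in\mathbb Q^d$ *admissible* if $x\cdot\nu_0\in\frac14+\mathbb Z$ for some $\nu_0\in\mathbb Z^d$. Such points are dense. Let $Q$ be a common denominator of the coordinates of $x$. Let $\mathcal V_x$ be the union of the $d$ progressions $(\nu_0+nQe_j)_{n\ge1}$. By (5),
$$Y(x+\mathrm i\omega_\nu)=I\big(x+\mathrm iv_\nu(z(x))\big)\quad\text{for }\nu\in\mathcal V_x,\qquad v_\nu(\zeta)=\omega_\nu+\lambda_\nu\zeta.\tag{6}$$
These values of the image depend on $\beta$ only through $z(x)$.

**Lemma 3.** *Let $x$ be admissible and let $I\ne0$ have bounded coefficients. For Lebesgue almost every $\zeta\in\mathbb R^d$, the following hold.*

*(i) The vector $\zeta$ is recovered from $(I(x+\mathrm iv_\nu(\zeta)))_{\nu\in\mathcal V_x}$ by a Borel map which does not depend on $I$.*

*(ii) Suppose that a template $J$ with bounded coefficients on the same landmarks and a vector $b\in\mathbb R^d$ satisfy*
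$$J(x+\mathrm iv_\nu(\zeta))=b\cdot\nabla_\zeta\big[I(x+\mathrm iv_\nu(\zeta))\big]\quad\text{for all }\nu\in\mathcal V_x.$$
*Then $b=0$ and $J=0$.*

*Proof.* (i) The function $|Z_I(x,\cdot)|^2$ is periodic, real analytic and not identically zero, so its logarithm is locally integrable. The functions $\zeta\mapsto\log|Z_I(x,v_\nu(\zeta))|$ are thus bounded in $L^1_{\rm loc}$, uniformly in $\nu$. As $\sum_\nu\lambda_\nu^{-1}<\infty$, they are $o(\lambda_\nu)$ for almost every $\zeta$. By (4),
$$l_\nu:=2s_p^2\log|I(x+\mathrm iv_\nu(\zeta))|=\lambda_\nu^2|\zeta|^2+2\lambda_\nu\,\omega_\nu\cdot\zeta+o(\lambda_\nu).$$
Along $\nu=\nu_0+nQe_j$ we obtain
$$|\zeta|^2=\lim_n\frac{l_\nu}{\lambda_\nu^2},\qquad\zeta_j=\lim_n\frac{l_\nu-\lambda_\nu^2|\zeta|^2}{4\pi s_g^2\,Qn\,\lambda_\nu}.$$

(ii) Let $O$ be a non-empty open subset of the period torus. By the Riemann–Lebesgue lemma, $\zeta\mapsto\mathbf 1_O(v_\nu(\zeta))$ converges weakly to a positive constant as $|\nu|\to\infty$. The set of $\zeta$ for which $v_\nu(\zeta)$ eventually avoids $O$ along a given progression is therefore null. Using a countable base, we see that for almost every $\zeta$ each progression visits every such $O$ infinitely often.

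Fix such a $\zeta$. Dividing the hypothesis by $\lambda_\nu e^{|v_\nu|^2/(2s_p^2)}$ gives
$$\lambda_\nu^{-1}Z_J(x,v_\nu)=s_p^{-2}(b\cdot v_\nu)Z_I(x,v_\nu)+b\cdot\nabla_vZ_I(x,v_\nu).$$
Hence $(b\cdot v_\nu)Z_I(x,v_\nu)$ is bounded.

If $b_j\ne0$, then $|b\cdot v_\nu|\to\infty$ along the $j$-th progression, whether or not $b\cdot\zeta=0$. But $|Z_I(x,v_\nu)|$ exceeds a positive constant infinitely often along this progression. So $b=0$. Then $|Z_J(x,\cdot)|$ vanishes on a dense subset of the torus, and $J=0$. ∎

**Lemma 4.** *Let $\varphi_t$ be finitely many centred Gaussian densities with distinct covariance matrices $\Sigma_t$. If $\sum_tQ_t(\partial)\varphi_t=0$ for some polynomials $Q_t$, then every $Q_t$ is zero.*

*Proof.* The Fourier transform gives $\sum_tQ_t(\mathrm i\xi)e^{-\xi^\top\Sigma_t\xi/2}=0$. On almost every ray the quadratic forms are distinct and no non-zero $Q_t$ vanishes identically. The non-zero term with the slowest decay, if there is one, cannot be cancelled. ∎

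**Choice of points.** On each sheet, enumerate the admissible points of the interior of $D^i$. Keep those whose vector $(K_g(x-g))_{g\in G^i}$ is not a linear combination of the preceding ones. A bounded array orthogonal to all the vectors kept defines a Gaussian sum which vanishes on an open set, so this array is zero.

Let $x_0^i$ be the first point kept on sheet $i$. A *frame* is a finite set $S$ of points kept which contains every $x_0^i$. Applying the previous observation to rows and then to columns, we see that a bounded matrix $\Gamma$ with $\Sigma_\Gamma(S)=0$ for all frames is zero. Finitely many distinct matrices thus give distinct $\Sigma_\Gamma(S)$ for all large frames.

Given a frame, let $\zeta=(z(x))_{x\in S}$. In component $t$ it has a non-degenerate Gaussian density $\varphi_t$. Let $\Phi_t(\zeta)$ be the real sequence formed by the values $Y^i(x_0^i)$ and by the real and imaginary parts of the values (6) for $x\in S$. Each term is smooth in $\zeta$, and $\Phi_t$ depends on $t$ only through $\alpha_t$.

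Lemma 3(i) recovers $\zeta$ from this sequence. Lemma 3(ii) with $b=0$, applied to differences of templates, shows that it also determines the template. For any finite family of components, we therefore have:

> **(D)** There is a Borel map which sends $\Phi_t(\zeta)$ to $(\alpha_t,\zeta)$, for every $t$ and almost every $\zeta$.

**From real to complex points.** Let $\|f\|_R$ be the supremum of $|f^i|$ over the complex balls $|w-x_0^i|\le R$. Let $\mathcal T_nf$ be, on each sheet, the Taylor polynomial of degree $n$ at $x_0^i$, with derivatives replaced by real finite differences.

Fix $r>0$. If the steps are small enough, $\mathcal T_nf$ is a linear function of finitely many values of $f$ in the boxes $D^i$, and Cauchy's estimates give
$$\mathcal T_nf(x_0^i)=f(x_0^i),\qquad\|\mathcal T_nf-f\|_R\le o(1)\,\|f\|_{2R}\quad\text{for each fixed }R\ge r,\tag{7}$$
uniformly over entire functions $f$.

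**Proposition 1.** *Two limit models on the same sheets with the same moments have the same measure $\sum_t\rho_t\delta_{\theta_t}$.*

*Proof.* The real values of $Y$ are bounded, so the moments determine their joint law. By (7), they determine the law of $\Phi_\tau(\zeta)$ for every frame. By (D), applied to the components of both models, they determine the law of $(\alpha_\tau,\zeta)$.

For each $\alpha$, the function $\sum_{t:\alpha_t=\alpha}\rho_t\varphi_t$ is thus the same in both models. Take a frame which separates all the distinct covariance matrices and apply Lemma 4. ∎

### 5.3. Controlling the deformation by the image

Set
$$U_R=\max_i\sup_{|w-x_0^i|\le R}|X^i(w)-X^i(x_0^i)|.$$
Since $X^i(x_0^i)$ is real, $U_R$ bounds $|\operatorname{Im}X^i|$ on these balls.

We have $U_R\le R+\sum_lc_l|\beta_l|$ for a summable sequence $(c_l)$, where $l$ runs over the scalar coordinates of $\beta$. Their variances are bounded, so Jensen's inequality gives
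$$\mathbb E_t\,e^{c_RU_R^2}<\infty\quad\text{for some }c_R>0.\tag{8}$$
For large $R$ the constant $c_R$ is too small to integrate the growth in (4). The next lemma removes this obstacle.

**Lemma 5.** *Let $0<r<1$ and $A\ge1$, and let*
$$\mathcal E_A=\big\{\|Y\|_{r/2}\le A,\ \min_i|Y^i(x_0^i)|\ge1/A\big\}.$$
*Then $\mathbb E_t\big[\mathbf 1_{\mathcal E_A}e^{A'U_R^2}\big]<\infty$ for all $A',R>0$ and all $t$.*

*Proof.* We show that for $R$ large and any $L>0$ there is a deterministic $U^*$ such that
$$U_R\le U^*+U_{R+1}/L\quad\text{on }\mathcal E_A.\tag{9}$$
With $L$ large, (8) and the monotonicity of $U_R$ then give the lemma. It suffices to prove (9) on one sheet.

*Step 1: the Jacobian cannot be small everywhere.* Differentiate (5) in $x$ and take $\nu=ne_1$. With $\mu_n=\lambda_\nu e^{-2\pi\mathrm i\,x_0\cdot\nu}$, we get
$$DX(x_0+\mathrm i\omega_\nu)=\mathrm{Id}-\mu_n\big(Dz(x_0)-2\pi\mathrm i\,n\,z(x_0)e_1^\top\big).$$
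As a sequence in $n$, the determinant equals $1$ plus a linear combination of the sequences $n^{j'}\mu_n^j$, with $1\le j\le d$ and $0\le j'\le j$.

These sequences and the constant sequence have distinct growth rates, so they are linearly independent. Hence a finitely supported sequence $(c_n)$, independent of $\beta$, satisfies
$$\sum_nc_n\det DX(x_0+\mathrm i\omega_{ne_1})=1.$$
There are thus $R_0,c>0$ such that $\|\det DX\|_{R_0}\ge c$ for every $\beta$.

*Step 2: rescaling.* Let $R\ge R_0+3$ and suppose that (9) fails. Then there are maps $X_n$, coming from points of $\mathcal E_A$, with $u_n=U_R\to\infty$ and $U_{R+1}\le Lu_n$.

By Montel's theorem, a subsequence of $f_n=(X_n-X_n(x_0))/u_n$ converges uniformly on the ball of radius $R$. The limit $f$ is non-zero, is real at real points, and vanishes at $x_0$. The holomorphic function $f\cdot f$ is therefore non-constant and vanishes at $x_0$. By the open mapping theorem, there is a ball $\mathcal B\subset\{|w-x_0|<r/2\}$ on which
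$$\operatorname{Re}(f_n\cdot f_n)\le-c\quad\text{for large }n.\tag{10}$$

*Step 3: $X_n(\mathcal B)$ contains a ball of polynomial size.* By Cauchy's estimates, the first two derivatives of $X_n$ are $O(u_n)$ on the ball of radius $R$.

Apply Hadamard's three-ball inequality to $\det DX_n$, on balls concentric with $\mathcal B$. The smallest has half the radius of $\mathcal B$, and the other two have radii $R_0+1$ and $R_0+2$. The supremum is at least $c$ on the middle ball by Step 1, and it is $O(u_n^d)$ on the largest one. So $|\det DX_n(w_n)|\ge u_n^{-C}$ at some point $w_n$ of the smallest.

The inverse of $DX_n(w_n)$ then has norm at most $u_n^C$. By the quantitative inverse function theorem, $X_n(\mathcal B)$ contains a ball of centre $\xi_n=X_n(w_n)$ and radius $u_n^{-C}$.

*Step 4: the template cannot be bounded on that ball.* Since $|I(X_n(x_0))|\ge1/A$, there is a landmark $p_n$ at bounded distance from $X_n(x_0)$ with $|\alpha^{p_n}|\ge c$. Consider
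$$H_n(\xi)=\frac{I(\xi)}{K_p(\xi-p_n)}=\sum_p\alpha^p\exp\frac{(\xi-p_n)\cdot(p-p_n)-|p-p_n|^2/2}{s_p^2}.$$
On $X_n(\mathcal B)$ we have $|I|\le A$, and (10) gives $|K_p(\xi-p_n)|\ge e^{cu_n^2}$. Hence $|H_n|\le Ae^{-cu_n^2}$ there.

The function $v\mapsto H_n(\xi_n+\mathrm iv)$ is a Fourier series of fixed period with constant term $\alpha^{p_n}$. For large $n$ we have $|\xi_n-p_n|\le2u_n$, so the terms with $|p-p_n|>8u_n$ add up to at most $e^{-cu_n^2}$. The other terms form a trigonometric polynomial of degree $O(u_n)$ in each variable. It is $O(e^{-cu_n^2})$ on a cube of side $u_n^{-C}$.

Lagrange interpolation at equally spaced nodes of this cube, one variable at a time, bounds the polynomial everywhere by
$$\exp\big(O(u_n\log u_n)-cu_n^2\big).$$
Its constant term then tends to zero, which contradicts $|\alpha^{p_n}|\ge c$. ∎

### 5.4. Uniqueness to first order

**Proposition 2.** *Let $\eta$ be a limit model with pairwise distinct $\theta_t$. If a direction $\dot\eta$ satisfies $DM_\eta(S)\dot\eta=0$ for every tuple $S$, including the empty one, then $\dot\eta=0$.*

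We first extend the hypothesis to complex points. In component $t$, let $\dot Y=I_{\dot\alpha_t}\circ X$, and write $\partial_l=\partial/\partial\beta_l$. For a smooth functional $F$ of $Y$, set
$$\mathcal D(F)=\sum_t\mathbb E_t\Big[\dot\rho_tF(Y)+\rho_t\,dF(Y)[\dot Y]+\frac{\rho_t}2\sum_{l,l'}\dot\Gamma_t^{ll'}\,\partial_l\partial_{l'}\big(F(Y)\big)\Big].$$
For $F=\prod_{x\in S}Y(x)$, the heat equation for the Gaussian in (1) shows that $\mathcal D(F)=DM_\eta(S)\dot\eta$. So $\mathcal D$ vanishes on polynomials in the values of $Y$ on the boxes $D^i$.

By (4) and the chain rule,
$$\|Y\|_R+\|\dot Y\|_R+\sum_l\|\partial_lY\|_R+\sum_{l,l'}\|\partial_l\partial_{l'}Y\|_R\le V_R:=C_R\,e^{U_R^2/s_p^2},\tag{11}$$
with $C_R\ge1$ non-decreasing in $R$. At a real point, the corresponding quantities are bounded deterministically.

The Schwarz lemma gives $U_{2r}\le2rU_1$ for $r<1/2$. By (8), we can fix $r$ so small that $\mathbb E_tV_{2r}^8<\infty$ for all $t$.

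Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $L\ge1$, define the cutoff
$$\chi_L(Y)=\chi\Big(\frac1L\sum_i\int_{|w-x_0^i|\le r}|Y^i(w)|^2\,dw\Big),$$
where $dw$ is the Lebesgue measure on $\mathbb C^d$. On its support, $\|Y\|_{r/2}\le C\sqrt L$. By (11),
$$|d\chi_L[\dot Y]|+\sum_l|\partial_l\chi_L|+\sum_{l,l'}|\partial_l\partial_{l'}\chi_L|\le CV_r^4/L,\tag{12}$$
which tends to zero in mean square.

A *test function* is a smooth function of finitely many values $Y^i(w)$, $w\in\mathbb C^d$, with two further properties. It is bounded together with its derivatives, and it vanishes when $\min_i|Y^i(x_0^i)|$ is below some positive threshold.

**Lemma 6.** *Under the hypothesis of Proposition 2, $\mathcal D(F\chi_L)=0$ for every test function $F$ and every $L$.*

*Proof.* The real values of $Y$ are bounded, and polynomials are dense in $C^2$ on compact boxes. So $\mathcal D$ vanishes on smooth functions of finitely many values of $Y$ on the $D^i$. In particular,
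$$\mathcal D\big(F(\mathcal T_nY)\,\chi_L(\mathcal T_{n'}Y)\big)=0.$$
The operators $\mathcal T_n$ are linear and commute with the derivatives in $\mathcal D$. By (7) and (11), the integrands converge pointwise as $n'\to\infty$ and then $n\to\infty$.

In the first limit they are dominated by $C_nV_{2r}^4$, which is integrable.

In the second limit the cutoff is $\chi_L(Y)$ itself, and $\mathcal T_nY(x_0^i)=Y(x_0^i)$. The integrands therefore vanish outside a fixed event $\mathcal E_A$. They are dominated by $C\mathbf 1_{\mathcal E_A}V_{2R}^4$, where the balls of radius $R\ge r$ contain the points used by $F$. This bound is integrable by Lemma 5. ∎

*Proof of Proposition 2.* Fix a frame $S$ which separates the distinct matrices among the $\Gamma_t$. Let $\Psi_t(\zeta)$ be the sequence defined like $\Phi_t(\zeta)$, with $\dot\alpha_t$ in place of $\alpha_t$. We use only test functions of the terms of $\Phi$.

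*Step 1: integration by parts.* In component $t$, write $\beta=A_t\zeta+\beta'$ with $\beta'$ independent of $\zeta$. The regression matrix $A_t$ has bounded entries, so (12) also controls the derivatives of $\chi_L$ in $\zeta$ at fixed $\beta'$.

Expand $\mathcal D(F\chi_L)$ by the Leibniz rule. The factor $F(\Phi_t(\zeta))$ depends on $\beta$ only through $\zeta$. In the terms containing $\dot\Gamma_t$, we remove all the derivatives from this factor by integrating by parts in $\zeta$ at fixed $\beta'$. At most two derivatives fall on $\chi_L$.

These integrations are legitimate. Each product involved is bounded by $\mathbf 1_{\mathcal E_A}$ times a power of some $V_R$ and a polynomial in $\zeta$, and is therefore integrable by Lemma 5. Lemma 6 becomes
$$\sum_t\int\Big(\pi_t^L\,dF(\Phi_t)[\Psi_t]+\kappa_t^L\,F(\Phi_t)\Big)\,d\zeta=0,\qquad\pi_t^L=\rho_t\varphi_t\,\mathbb E_t[\chi_L\mid\zeta],\tag{13}$$
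where $\kappa_t^L\in L^1(d\zeta)$ does not depend on $F$.

Write $\dot\Sigma_t=\Sigma_{\dot\Gamma_t}(S)$. The terms of $\kappa_t^L$ which contain a derivative of $\chi_L$ tend to zero in $L^1$, by (12) and the Cauchy–Schwarz inequality. Hence, as $L\to\infty$,
$$\pi_t^L\to\rho_t\varphi_t,\qquad\kappa_t^L\to\dot\rho_t\varphi_t+\frac{\rho_t}2\operatorname{tr}(\dot\Sigma_t\nabla^2\varphi_t)\qquad\text{in }L^1.\tag{14}$$

*Step 2: the mean variation is tangent.* This step adapts a classical fact: a vector field whose divergence with respect to a measure is again a measure is tangent to that measure (see [8]).

Fix a value $\alpha$ taken by the $\alpha_t$. Let $\Phi$ be the common map of the components with $\alpha_t=\alpha$, and set
$$\Psi^L=\sum_{t:\alpha_t=\alpha}\pi_t^L\Psi_t.$$
We claim that $\Psi^L(\zeta)$ lies in the range of $D\Phi(\zeta)$ for almost every $\zeta$.

By Lemma 3(ii) with $J=0$, $D\Phi$ is injective almost everywhere. Near a point where it is injective, some $d|S|$ terms of the sequence form a chart $\Phi^\circ$. Choose a smooth compactly supported map $\iota$ with $\iota\circ\Phi^\circ=\mathrm{id}$ on a neighbourhood $O$ of this point. For an index $j$ of the sequence, put
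$$F_0(\mathbf y)=\mathbf y^j-\Phi^j(\iota(\mathbf y^\circ)).$$
Then $F_0\circ\Phi=0$ on $O$, and the derivatives of $F_0$ are bounded.

Let $\psi\in C_c^\infty(\mathbb R)$ satisfy $\psi'(0)=1$. Apply (13) to the test function $F\cdot s\,\psi(F_0/s)$ and let $s\to0$. This function tends uniformly to zero. Its differential is bounded and tends pointwise to $F\,\mathbf 1_{F_0=0}\,dF_0$. By Lemma 5, each term of $\pi_t^L\Psi_t$ is integrable on the support of $F\circ\Phi_t$. Therefore
$$\sum_t\int\pi_t^L\,F(\Phi_t)\,\mathbf 1_{F_0(\Phi_t)=0}\;dF_0(\Phi_t)[\Psi_t]\,d\zeta=0\tag{15}$$
for every test function $F$.

Take $F=F_1F_2$, where $F_1$ is a fixed test function of the values $Y^i(x_0^i)$. As a functional of $F_2$, the left side of (15) is a finite signed measure on the space of sequences. It vanishes on smooth bounded cylinder functions with bounded derivatives, so it is zero. Its image under the map in (D) is zero as well. This gives
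$$F_1(\Phi)\,dF_0(\Phi)[\Psi^L]=0\quad\text{almost everywhere on }O.$$

The templates are non-zero analytic functions, so $Y^i(x_0^i)\ne0$ for almost every $\zeta$. Letting the threshold of $F_1$ tend to zero removes this factor. Thus, almost everywhere on $O$ and for all $j$,
$$(\Psi^L)^j=D\Phi^j\,b,\qquad b=(D\Phi^\circ)^{-1}(\Psi^L)^\circ.$$
Countably many neighbourhoods $O$ cover almost all of the space, which proves the claim.

*Step 3: the templates.* For almost every $\zeta$, Step 2 allows us to apply Lemma 3(ii) on each sheet, to the template $J$ with coefficients $\sum_{t:\alpha_t=\alpha}\pi_t^L(\zeta)\dot\alpha_t$. The null set in that lemma does not depend on $J$. These coefficients are therefore zero, and (14) gives
$$\sum_{t:\alpha_t=\alpha}\rho_t\varphi_t\,\dot\alpha_t=0.$$
Components with the same template have distinct $\Gamma_t$, hence distinct $\varphi_t$. By Lemma 4, $\dot\alpha_t=0$ for every $t$.

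*Step 4: the weights and the covariances.* Now (13) reads $\sum_t\int\kappa_t^LF(\Phi_t)\,d\zeta=0$. The argument which follows (15) gives $\sum_{t:\alpha_t=\alpha}\kappa_t^L=0$ almost everywhere, for each $\alpha$. By (14) and Lemma 4, $\dot\rho_t=0$ and $\dot\Sigma_t=0$ for every $t$. The frame can be taken arbitrarily large, so $\dot\Gamma_t=0$. ∎

### 5.5. Uniform bounds for finite images

Let $W$ be the Wasserstein distance of order one for the norm $\|\cdot\|$. We say that a list $\mathcal C$ *separates* $\eta$ if $\|\theta_t^{\mathcal C}-\theta_{t'}^{\mathcal C}\|\ge1/(2B)$ for all $t\ne t'$.

**Proposition 3.** *Let $q\ge1$. The following statements hold for every $\ell\ge1$ and every non-empty list $\mathcal C$ of length at most $q$, with $k$ independent of $\ell$ and $\mathcal C$.*

*(a) Let $\varepsilon_1>0$. For $k$ large enough and $h\le1/k$, all $\eta,\eta'$ satisfying (A1)–(A2) with $2B$ in place of $B$ obey*
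$$\max_{S\in\mathcal S_k(\mathcal C)}|M_\eta(S)-M_{\eta'}(S)|\le1/k\ \Longrightarrow\ W(\mu_\eta^{\mathcal C},\mu_{\eta'}^{\mathcal C})\le\varepsilon_1.$$

*(b) For $k$ large enough and $h\le1/k$, if $\eta$ satisfies (A1)–(A2) and $\mathcal C$ separates $\eta$, then for every direction $\dot\eta$,*
$$\max_t\max\big(|\dot\rho_t|,\|\dot\theta_t^{\mathcal C}\|\big)\le k\max_{S\in\mathcal S_k(\mathcal C)}|DM_\eta(S)\dot\eta|+\frac{\|\dot\eta\|}{16}.\tag{16}$$

*Proof.* If (a) fails for infinitely many $k$, apply Lemma 2 to the counterexamples. The two limit models have the same moments, while $W(\mu_\eta^{\mathcal C},\mu_{\eta'}^{\mathcal C})\ge\varepsilon_1$. This contradicts Proposition 1.

If (b) fails for infinitely many $k$, normalise the counterexamples by $\|\dot\eta\|=1$. The left side of (16) is then between $1/16$ and $1$, and the maximum on the right is at most $1/k$. Lemma 2 gives a limit model with distinct components and a non-zero direction annihilated by every $DM_\eta(S)$. This contradicts Proposition 2. ∎

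### 5.6. Analysis of the algorithm

We choose the constants in the following order.

1. Let $T=\lceil2B^2\rceil+1$ and $q=T+1$.
2. Let $k_1$ be given by Proposition 3(b).
3. Let $\varepsilon_0=\min\{1,\ r_{k_1},\ 1/(16k_1C_{k_1})\}$ and $\varepsilon_1=\varepsilon_0/(32B^3)$.
4. Let $k_2\ge k_1$ be given by Proposition 3(a), and let $h_0=1/k_2$.
5. Let $R_*$ be large and then let $1/\Delta$ be a large integer, as required in the next proof.

After thinning there are more than $k_2$ and at most $CN$ pixels. The families $\mathcal S_{k_2}(\mathcal C)$ have bounded size.

**Lemma 7.** *There are constants $\gamma_0,C>0$ with the following property. Suppose that $\gamma\le\gamma_0$, and that for all sets $S$ of at most $k_2$ pixels the inputs $\hat M(S),\hat M'(S)$ are within $\gamma$ of the expectations (2) under a parameter $\bar\eta$ satisfying (A1)–(A3). Then the output of Algorithm 1 is within distance $C\bar\sigma^2\gamma$ of $\bar\eta$.*

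*Proof.* *Local fits.* In each true $\theta_t$, replace the coordinates having a site farther than $R_*$ from the sites of $\mathcal C$ by those of $(\mathbf 1,\mathrm{Id})$. This preserves (A1)–(A2). Round the remaining entries to multiples of $\Delta$, keeping the sum of the weights equal to one.

The rounded block of $\Gamma_t$ has bounded size, so the result is a candidate if $\Delta$ is small. By Lemma 1, we can choose $R_*$ and $\Delta$ so that its moments on $\mathcal S_{k_2}(\mathcal C)$ are within $1/(4k_2)$ of the true ones.

If $\gamma\le1/(4k_2)$, the moments of the local fit are then within $1/(2k_2)+2\gamma\le1/k_2$ of the true ones. By Proposition 3(a),
$$W(\hat\mu^{\mathcal C},\mu_\eta^{\mathcal C})\le\varepsilon_1\tag{17}$$
for all non-empty lists of length at most $q$.

*Anchors.* The functional $\Xi$ is $2$-Lipschitz for $W$. The quantity $\Xi(\mu_\eta^{\mathcal C})$ lies in $[0,1/B]$ and does not decrease when $\mathcal C$ is extended.

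If the current list does not separate $\eta$, then by (A1) and (A3) some coordinate increases this quantity by at least $2\cdot B^{-2}\cdot(2B)^{-1}=B^{-3}$. By (17), the coordinate chosen increases it by at least $B^{-3}-4\varepsilon_1\ge1/(2B^3)$. This cannot happen $T$ times, so the final list $\mathcal A$ separates $\eta$.

*Assembly.* Let $\mathcal C$ be $\mathcal A$ or $(\mathcal A,c)$. Each true atom has mass at least $1/B$, so by (17) it has a fitted atom within $B\varepsilon_1\le1/(16B)$. The true atoms are $1/(2B)$ apart and the fit has at most $\tau_m$ atoms. This correspondence is therefore a bijection.

Mass transported between atoms which do not correspond travels at least $1/(4B)$. The weights thus differ by at most $4B\varepsilon_1$. The nearest-neighbour matching of Step 2 respects these bijections. After one relabelling,
$$\|\eta_0-\eta\|\le4B\varepsilon_1\le\varepsilon_0.$$

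*Refinement.* By (16) and the Hahn–Banach theorem, for each entry $j$ there is a row of $\ell^1$ norm at most $k_1$ whose product with $DM_\eta$ is within $1/16$ of $e_j^\top$ in $\ell^1$ norm.

The ball of radius $\varepsilon_0$ around $\eta$ is contained in $\mathcal U_{k_1}$. By Lemma 1, the same row has error at most $1/8$ at $\eta_0$. The row $\mathsf L_j$ thus has error at most $1/4$ at $\eta_0$, and at most $1/4+2k_1C_{k_1}\varepsilon_0\le1/2$ throughout the ball.

Consequently, $\eta'\mapsto\eta'-\mathsf LM_{\eta'}$ is $\frac12$-Lipschitz on this ball for the norm $\|\cdot\|$. Counting the errors on $\hat M$ and on the evaluation of the moments, we get
$$\|\eta_{i+1}-\eta\|\le\tfrac12\|\eta_i-\eta\|+2k_1\gamma.$$
If $4k_1\gamma\le\varepsilon_0$, the iterates stay in the ball, and $\|\hat\eta-\eta\|\le5k_1\gamma$.

*Noise.* Let $v_t^*=\rho_t\sigma_t^2$. For $\gamma_0$ small, $\hat\eta\in\mathcal U_{k_1+2}$ and $\hat\rho_t\ge1/(2B)$. By (2) and Lemma 1, the objective of Step 5 is within $C\bar\sigma^2\gamma$ of
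$$\max_{S\in\mathcal S_{k_1}(\mathcal A)}\Big|\sum_t(v_t^*-v_t)\,m_{\theta_t}(S)\Big|.$$
Apply (16) with $\dot\rho=v^*-v$ and $\dot\theta=0$. It shows that this maximum is at least $\frac{15}{16k_1}\|v^*-v\|$. The computed $v$ is therefore within $C\bar\sigma^2\gamma$ of $v^*$, and division by $\hat\rho_t$ ends the proof. ∎

*Proof of Theorem 1.* Take $\gamma=\varepsilon/(C\bar\sigma^2)$ with $C$ large. Lemma 7 involves at most $(CN)^{k_2+1}$ statistics. Since the templates are bounded, each has second moment at most $C\bar\sigma^{2k_2+4}$.

Split the sample into $b$ blocks of size $\lfloor n/b\rfloor$. For a statistic of variance $v$, Chebyshev's and Hoeffding's inequalities show that the median of the block means has error at most $2\sqrt{v/\lfloor n/b\rfloor}$, with probability at least $1-e^{-b/8}$ (see [16]).

Take $b=\lceil C\log(N/\delta)\rceil$. Under the stated condition on $n$, all the statistics are simultaneously within $\gamma$ with probability at least $1-\delta$. The union bound covers all sets of at most $k_2$ pixels, so the anchors may depend on the data. Lemma 7 gives the accuracy.

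It remains to count operations.

- Steps 1 and 2 make $O(N^2)$ local fits, each of bounded cost.
- By the truncation in Lemma 1, Step 3 consists of $O(N^2)$ linear programs of bounded size.
- For the same reason, Steps 4 and 5 cost $O(N^2\log^C(1/\gamma))$. This is $O(nN^2)$ because $n\ge\gamma^{-2}$.
- The algorithm reads $O(N^2)$ statistics, and each costs $O(n)$. ∎

*Proof of Theorem 2.* Let $\gamma$ be any number larger than all the differences between the expectations (2) under $\bar\eta$ and under $\bar\eta'$, for sets of at most $k_2$ thinned pixels.

If $\gamma\le\gamma_0$, run the algorithm on the exact expectations under $\bar\eta$. By Lemma 7, its output is within $C\bar\sigma^2\gamma$ of both parameters. Hence $\operatorname{dist}(\bar\eta,\bar\eta')\le C\bar\sigma^2\gamma$. For $\gamma>\gamma_0$ this inequality holds because the parameters are bounded.

Finally, the Cauchy–Schwarz inequality gives $|\mathbb Ef-\mathbb E'f|\le H\sqrt{2\mathbb Ef^2+2\mathbb E'f^2}$ for every statistic $f$. All the differences above are thus at most $C\bar\sigma^{k_2+2}H$, which proves the theorem. ∎

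## 6. Conclusion and discussion

Under (A1)–(A3), the atlas of a mixture of deformable templates can be computed globally, from an optimal number of images and in time $O(nN^2)$. The exponents of $N$ and $\varepsilon$ do not depend on the number of components. The trapping states described in [2] are therefore a difficulty of simulating labels, and they do not prevent efficient estimation. Lemma 7 is deterministic, so it also gives a form of robustness: if the data reproduce the local moments of the model only up to a small bias, the error increases in proportion to that bias, whatever the image size.

The result has limits. The mesh threshold $h_0$, the order of the moments and the constant $C$ come from compactness, and we have no explicit bound on them. They can be very unfavourable. For instance, (A2) allows nearly flat templates, whose deformations are visible only through the small ripple of a Gaussian sum. Algorithm 1 is thus a complexity result, and we report no experiments. The proof uses both Gaussian kernels and regular grids of landmarks. It says nothing about the global behaviour of stochastic EM itself.

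Several questions remain. One is the optimal dependence on the noise level and on the size of the displacements. Another is whether the law of the images can be learnt in polynomial time without (A2), when some covariance entries are invisible. A third is the extension to other kernels and to diffeomorphic deformations, where the main task would be to find substitutes for Propositions 1 and 2.
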